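# Monochromatic sublattices: a linear bound for three colours and the exact value for many

Claude

*Autonomous unpublished manuscript*

Every $r$-colouring of the subsets of an $n$-set has a monochromatic chain of $\lceil (n+1)/r\rceil$ sets, and a chain is closed under union and intersection. Erdős and Ulam asked, for two colours, how large a monochromatic family with this closure property can be guaranteed. The known upper bound has order $n\log n$. We show that for three or more colours the answer is linear in $n$, even when the third colour is confined to an arbitrarily small fixed fraction of the levels. When $r$ exceeds an absolute constant, the answer is exactly $\lceil (n+1)/r\rceil$ for every $n$. Both results come from a coding argument: the sizes of the members of a large sublattice contain a set with a short description. For two colours we show that a linear bound holds if and only if it holds for colourings by size, and that such colourings achieve $n^{1+o(1)}$. Whether the two-colour bound is linear remains open.

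2020 Mathematics Subject Classification. 05D10; 05D40; 06A07; 11B25.

Keywords: Boolean lattice; Ramsey theory; weighted posets; prefix codes; local lemma

## I. INTRODUCTION

A *sublattice* of $2^{[n]}$ is a nonempty family of subsets of $[n]=\{1,\dots,n\}$ closed under union and intersection. Let $f_r(n)$ be the largest $N$ such that every $r$-colouring of $2^{[n]}$ has a monochromatic sublattice with at least $N$ members. The most frequent colour on a maximal chain gives the *chain bound*

$$f_r(n)\ \ge\ \left\lceil \frac{n+1}{r}\right\rceil .$$

The growth of $f_2(n)$ is a question of Erdős and Ulam [6]. Chojecki proved $f_2(n)\le(3+o(1))\,n\log_2 n$ [7]. This bounds $f_r(n)$ for all $r\ge2$, and we know of no earlier bound of smaller order for any fixed $r$.

Bhattacharjee, Mandal and Bhattacharya asked, for two colours, whether the chain bound has the right order and whether it is exact [5, Question 9.3]. We show that it has the right order for every $r\ge3$, and that it is exact for every sufficiently large $r$.

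All our colourings are *level colourings*: we colour the integers and give a set $X$ the colour of $|X|$. Bhattacharjee and Bhattacharya [4] found that level colourings are optimal for two colours and $n\le20$, and described their monochromatic sublattices by weighted posets. That description is our starting point.

### A. Three colours

The *span* of a sublattice $D$ is $m(D)=|\max D|-|\min D|$. The *blocks of length $r$* are the intervals $\{jr,\dots,jr+r-1\}$ with $j\in\mathbb Z$.

**Theorem A (Linear bound).** *For every integer $q\ge1$ there are a constant $C_q$ and a colouring of $\mathbb Z$ with the following properties.*

*(i) Every block of length $2q+1$ has $q$ red points, $q$ blue points and one green point.*

*(ii) In the corresponding level colouring of $2^{[n]}$, for any $n$, every monochromatic sublattice $D$ has $|D|\le C_q\,(m(D)+1)$.*

*In particular $f_r(n)=\Theta(n)$ for every fixed $r\ge3$.*

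One colouring serves all $n$. By taking $q$ large we see that two colours suffice for a linear bound once any fixed positive fraction of the levels, suitably chosen, may be left out.

### B. Many colours

For two colours the chain bound is not exact, even asymptotically: $f_2(n)\ge 11n/20$ ([5, version 5], as reported in [4, Section XVII B]). With enough colours there is no excess at all.

**Theorem B (Exact value).** *There is an absolute constant $r_0$ such that*

$$f_r(n)=\left\lceil \frac{n+1}{r}\right\rceil\qquad\text{for all } r\ge r_0 \text{ and all } n\ge0 .$$

Theorems A and B together show that the chain bound is sharp up to one absolute constant factor for all $r\ge3$ and all $n$.

### C. Two colours

Let $f^{\rm lev}(n)$ be defined like $f_2(n)$, with only level colourings allowed, so that $f_2(n)\le f^{\rm lev}(n)$. In [4, Section XX B] the two-colour question is reduced to words in two letters, on the hypothesis that level colourings are always optimal. The hypothesis is not needed.

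**Theorem C (Two colours).** *(i) Either $f_2(n)/n\to\infty$ or $f^{\rm lev}(n)=O(n)$. Hence $f_2(n)=O(n)$ if and only if $f^{\rm lev}(n)=O(n)$.*

*(ii) $f^{\rm lev}(n)\le n^{1+o(1)}$.*

We do not decide which alternative in (i) holds.

### D. The method

Suppose each colour has density at most $p$. The local lemma can then prevent every large set $S$ from being monochromatic, provided $S$ can be described, up to translation, with somewhat fewer than $\log_2(1/p)$ bits per point.

Our main step, Theorem D, is deterministic. It implies that when $|D|/m(D)$ is large, the sizes of the members of $D$ contain a large set that can be described with barely more than one bit per point. Three colours allow $\log_2 3$ bits, which is enough. Two colours allow exactly one.

A sublattice may use generators of very different sizes at the same time, and a large generator is expensive to describe. We therefore describe many local configurations together, so that the cost of each large generator is shared among them. A random chain argument (Lemma III.2) lets us choose these configurations disjoint and in increasing order.

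### E. Organisation

Section II discusses earlier work. Section III sets up weighted posets, Section IV finds the local configurations, and Section V encodes them. Sections VI, VII and VIII prove Theorems A, B and C. Section IX lists what remains open, and Appendix A states the classical facts used. Logarithms are to base 2.

## II. HISTORY

### A. The problem of Erdős and Ulam

Problem 1183 of [6] concerns both union-closed families and sublattices. The two conjectures on union-closed families were proved in [5]. For sublattices, [5] obtains $O(n\log^2 n)$ from a random colouring, and [7] obtains $O(n\log n)$. The paper [4] determines $f_2(n)$ for $n\le20$. It also shows that natural level colourings built from finite fields can have monochromatic sublattices of size of order $n^{\log 3}$ [4, Proposition XVII.7].

### B. Progressions and cubes

Under a level colouring, a monochromatic progression of $k+1$ integers carries a Boolean sublattice with $2^k$ members. So the problem is tied to lower bounds for van der Waerden numbers. Erdős and Lovász obtained such bounds from the local lemma [11], and Beck found a single colouring of the integers that limits the progressions of every difference [3]. Fox and Hunter recently gave super-exponential bounds for three colours [13].

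Boolean sublattices correspond to Hilbert cubes of integers [15], and cubes in random sets are studied in [8]. Bounds for progressions and cubes do not suffice here, because a large sublattice can be long and thin and contain no large Boolean sublattice.

### C. Codes, chains and the local lemma

Applying the local lemma to all sets with a short description is an idea of Rumyantsev [18]. Our Lemma VI.1 is a version for balanced colourings, and its proof uses the switching argument of Erdős and Spencer [12]. The bags of Section III are related to path decompositions of incomparability graphs [16]. Lemma III.2 is in the spirit of Lubell's proof of Sperner's theorem [17]. The passage to level colourings through Ramsey's theorem, used for Theorem C(i), is standard [2, 14].

## III. WEIGHTED POSETS AND THEIR BAGS

### A. Weighted posets

A *weighted poset* is a finite poset $P$ with positive integer weights $w(v)$, extended additively to subsets. An *ideal* is a down-set, and $J(P)$ is the lattice of ideals. Ideals correspond to antichains through their maximal elements. Write ${\downarrow}v=\{u:u\le v\}$, and put

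$$m=w(P),\qquad R(P)=\{w(I):I\in J(P)\}.$$

We call $R(P)$ the *rank set*. The next lemma is the form of Birkhoff's theorem used in [4, Lemma XVII.1].

**Lemma III.1.** *For every sublattice $D$ of $2^{[n]}$ there are a weighted poset $P$ with $m=m(D)$ and an isomorphism $J(P)\to D$ that sends each $I$ to a set of size $|\min D|+w(I)$.*

*Proof.* For $x\in\max D\setminus\min D$ let $D_x$ be the least member of $D$ containing $x$. Put $x\le y$ when $x\in D_y$. Let $P$ be the poset of classes of this preorder, weighted by their sizes. Every member of $D$ is the union of $\min D$ and a down-set of the preorder. Conversely, such a union is the union of $\min D$ and some of the sets $D_x$, so it lies in $D$. ∎

If $D$ is monochromatic in a level colouring, then a translate of $R(P)$ is monochromatic.

### B. Times, bags and orders

A *time* is an integer $\tau\in\{0,\dots,|P|\}$. Let $F_\tau$ be the intersection, and $U_\tau$ the union, of all ideals with exactly $\tau$ elements. The *bag* at time $\tau$ is the subposet

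$$B_\tau=U_\tau\setminus F_\tau .$$

For $\tau<|P|$, every ideal of size $\tau$ lies in one of size $\tau+1$, and every ideal of size $\tau+1$ contains one of size $\tau$. So $F_\tau$ and $U_\tau$ increase with $\tau$, and the times at which a given element is in the bag form an interval.

An ideal $I$ is *local* at time $\tau$ if $F_\tau\subseteq I\subseteq U_\tau$. The map $I\mapsto I\setminus F_\tau$ is a bijection from the local ideals onto $J(B_\tau)$. The size of a local ideal differs from $\tau$ by at most $|B_\tau|$.

The *order* of $\tau$ is the least integer $\nu\ge1$ such that

$$|J(B_\tau)|\le2^\nu\quad\text{and}\quad |B_\tau|\le\nu^8 .$$

Let $T_\nu$ be the set of times of order $\nu$. At such a time every antichain of the bag has at most $\nu$ elements. Counting ideals by their size gives

$$|J(P)|\le\sum_{\nu\ge1}2^\nu|T_\nu|,\qquad \sum_{\nu\ge1}|T_\nu|=|P|+1\le m+1. \tag{1}$$

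If $B_\tau\ne\emptyset$, there are distinct ideals $K,K'$ of size $\tau$. An element of $K\setminus K'$ and an element of $K'\setminus K$ are then incomparable members of the bag. In particular the times of order 1 are exactly those with empty bag.

### C. The chain lemma

The two *pins* of an element $v$ are the ideals ${\downarrow}v$ and ${\downarrow}v\setminus\{v\}$. A local ideal at time $\tau$ *has $g$ pins* if it is the union of $F_\tau$ and at most $g$ pins of elements of $B_\tau$. At a time of order $\nu$ every local ideal $I$ has $\nu$ pins, supplied by the maximal elements of $I\setminus F_\tau$.

**Lemma III.2 (Chain lemma).** *Let $T$ be a set of times whose bags have at most $b$ elements. For each $\tau\in T$ let $I_\tau$ be a local ideal with $g$ pins. Then there is $T'\subseteq T$ with*

$$|T'|\ge \frac{|T|}{e\,(2b+1)^g}$$

*such that $I_\tau\subseteq I_{\tau'}$ whenever $\tau<\tau'$ lie in $T'$.*

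*Proof.* Regard the $2|P|$ pins as distinct objects, and mark each independently with probability $1/(2b+1)$. Let $C_\tau$ be the union of $F_\tau$ and the marked pins of the elements of $U_\tau$. These ideals increase with $\tau$.

The pins of elements of $F_\tau$ lie inside $F_\tau$. Hence $C_\tau=I_\tau$ whenever the marked pins of elements of $B_\tau$ are exactly those chosen to represent $I_\tau$. This has probability at least

$$(2b+1)^{-g}\Big(1-\frac1{2b+1}\Big)^{2b}\ge\frac1{e\,(2b+1)^g}.$$

Take $T'=\{\tau\in T:C_\tau=I_\tau\}$ for a marking at which this set has at least its expected size. ∎

Call such a set $T$ *spaced* if any two of its times differ by more than $2b$. Local ideals at different times of a spaced set have different sizes. Restricting to a residue class modulo $2b+1$ makes any $T$ spaced, at the cost of a factor $2b+1$.

**Corollary III.3.** *If $T$ is spaced and $z\in\mathbb Z$, then at most $e\,(2b+1)^g$ times of $T$ have a local ideal with $g$ pins and weight $z$.*

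*Proof.* Apply Lemma III.2 to these times and ideals. Distinct nested ideals have different weights, so $|T'|\le1$. ∎

## IV. WITNESSES

In this section $\nu$ exceeds a suitable absolute constant, and all implied constants are absolute. Put

$$b=\nu^8,\qquad \sigma=\nu^{1.1},\qquad \mu=\lceil\nu^{0.6}\rceil,\qquad \rho=\lceil\nu^{0.5}\rceil .$$

A positive integer $d'$ is *commensurate with* $d$ if $i\,d'=j\,d$ for some integers $1\le i\le\rho$ and $1\le j\le\mu$.

A *witness* at time $\tau$ is a pair $(I,S)$, where $I$ is a local ideal, called the *base*, and $S$ is a set of weights of local ideals containing $I$.

For an antichain $\alpha\subseteq B_\tau$, let $\operatorname{sums}(\alpha)$ be the set of subset sums of its weights, and put

$$I_\alpha=F_\tau\cup\bigcup_{v\in\alpha}({\downarrow}v\setminus\{v\}).$$

This ideal is disjoint from $\alpha$. For every $\alpha'\subseteq\alpha$ the set $I_\alpha\cup\alpha'$ is a local ideal with $|\alpha|$ pins. So $(I_\alpha,\ w(I_\alpha)+\operatorname{sums}(\alpha))$ is a witness.

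### A. Three kinds of witness

**Lemma IV.1.** *A list of $k$ positive integers in which no value occurs more than $h$ times has at least $k^2/(2h)$ distinct subset sums.*

*Proof.* Order the list as $w_1\ge\dots\ge w_k$ and put $s_i=w_1+\dots+w_i$. For $0\le i<k$ the sums $s_i+w_j$ with $j>i$ lie in $(s_i,s_{i+1}]$ and take at least $(k-i)/h$ values. Add these counts. ∎

**Proposition IV.2.** *Every time of order $\nu$ has a witness $(I,S)$ of one of the following kinds, where $y=w(I)$.*

- *(Grid) $S=y+A+A'$, with $|A|=|A'|=\nu^2$ and $|S|=\nu^4$. Every element of $y+A$ and of $y+A'$ is the weight of a local ideal.*
- *(Cube) $S=y+\operatorname{sums}(\alpha)$ for an antichain $\alpha$ of the bag, and $\sigma<|S|\le2\sigma$.*
- *(Runs) $I$ has $O(\nu^{0.8})$ pins and $\nu-\nu^{0.9}\le|S|\le\nu^9$. For the weight $d$ of some element of the bag, $S$ is a union of $\mu$-term progressions of difference $d$. Every element of $S$ is the weight of a local ideal $I'\supsetneq I$ such that all weights in $I'\setminus I$ are commensurate with $d$.*

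*Proof.* Write $F,U,B$ for $F_\tau,U_\tau,B_\tau$. By the minimality of $\nu$, either $|B|>(\nu-1)^8$ or $|J(B)|>2^{\nu-1}$.

*A large bag.* Suppose $|B|>(\nu-1)^8$. The bag has at most $\nu$ maximal elements, and each lies in an ideal of size $\tau$. So $U$ is a union of at most $\nu$ such ideals. In the same way, using minimal elements, $F$ is an intersection of at most $\nu$ of them.

Fix an ideal $K$ of size $\tau$. Since $|B|=|U\setminus K|+|K\setminus F|$, some ideal $K'$ of size $\tau$ satisfies

$$|K'\setminus K|=|K\setminus K'|\ge |B|/(2\nu)\ge\nu^6 .$$

Put $I=K\cap K'$, and take maximal chains of ideals from $I$ to $K$ and from $I$ to $K'$. Let their sets of weights be $y+A_0$ and $y+A_0'$. Unions of one member of each chain are local ideals, and their weights form $y+A_0+A_0'$.

Choose any $A\subseteq A_0$ with $\nu^2$ elements. Then choose $A'\subseteq A_0'$ greedily so that no nonzero difference of its elements lies in $A-A$. Each choice removes at most $\nu^4$ candidates and $|A_0'|>\nu^6$, so we can make $\nu^2$ choices. The sums $a+a'$ are distinct, and we have a grid.

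From now on suppose $|J(B)|>2^{\nu-1}$. If some antichain of $B$ has more than $\sigma$ subset sums, a minimal such antichain has at most $2\sigma$ and gives a cube. So we may assume

$$|\operatorname{sums}(\beta)|\le\sigma\quad\text{for every antichain }\beta\subseteq B. \tag{2}$$

*A popular weight.* By (2) and Lemma IV.1, an antichain with more than $\sqrt{2\sigma\mu}=O(\nu^{0.85})$ elements contains $\mu$ elements of equal weight. The number of smaller antichains is at most $(b+1)^{O(\nu^{0.85})}\le2^{\nu-2}$. Hence some antichain $\alpha$, consisting of $\mu$ elements of one weight $d$, is contained in at least $2^{\nu-2}b^{-\mu}$ antichains of $B$.

Let $Q$ be the set of elements of $B\setminus\alpha$ incomparable with every element of $\alpha$. Then $|J(Q)|\ge2^{\nu-2}b^{-\mu}$.

*Removing the other weights.* Let $X$ be the set of elements of $Q$ whose weight is not commensurate with $d$. An antichain of $X$ cannot contain $\rho$ elements of one weight $d'$. Otherwise these elements and $\alpha$ would form an antichain with the distinct subset sums $i\,d'+j\,d$, for $0\le i\le\rho$ and $0\le j\le\mu$. There are more than $\sigma$ of these, contrary to (2).

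By Lemma IV.1, every antichain of $X$ therefore has at most $\sqrt{2\sigma\rho}=O(\nu^{0.8})$ elements, and $|J(X)|\le(b+1)^{O(\nu^{0.8})}$. So there is an ideal $Z$ of $X$ such that at least $2^{\nu-\nu^{0.9}}$ ideals $K$ of $Q$ satisfy $K\cap X=Z$.

Let $K^-$ be the intersection and $K^+$ the union of all these ideals. Then $K^-$ is the ideal of $Q$ generated by $Z$. The set $K^+\setminus K^-$ avoids $X$, and its size $h$ is at least $\nu-\nu^{0.9}$.

*The runs.* For $K\in J(Q)$ and $\alpha'\subseteq\alpha$, the disjoint union $I_\alpha\cup\alpha'\cup K$ is a local ideal. To see this, let $u<v\in K$ with $u\notin F$. Then $u\in B$, and $u$ is neither in $\alpha$ nor above an element of $\alpha$. So either $u$ is below an element of $\alpha$ and lies in $I_\alpha$, or $u\in Q$ and lies in $K$.

Put $I=I_\alpha\cup K^-$. It is the union of $I_\alpha$ and the pins ${\downarrow}v$ for $v$ maximal in $Z$, so it has $\mu+O(\nu^{0.8})$ pins. Take a maximal chain $K^-=K_0\subset\dots\subset K_h=K^+$ of ideals of $Q$, and put

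$$S=\{w(I_\alpha)+w(K_i)+j\,d:\ 0\le i\le h,\ 1\le j\le\mu\}.$$

Then $h+1\le|S|\le(b+1)\mu\le\nu^9$, and $(I,S)$ is a witness of the third kind. ∎

### B. Many disjoint witnesses

Put $\lambda=\nu\log^2\nu$ for grids and cubes, and $\lambda=\nu^{0.9}$ for runs.

**Proposition IV.3.** *If $T_\nu\neq\emptyset$, there are times $\tau_1<\dots<\tau_t$ in $T_\nu$, with witnesses $(I_j,S_j)$ all of one kind, such that $I_1\subset\dots\subset I_t$, the sets $S_j$ are pairwise disjoint, and $t\ge2^{-\lambda}|T_\nu|$.*

*Proof.* Choose a witness at each time of $T_\nu$ by Proposition IV.2. Keep the most frequent kind, pass to a spaced set, and apply Lemma III.2 to the bases. This loses a factor $2^{O(\nu\log\nu)}$ for grids and cubes, and $2^{O(\nu^{0.8}\log\nu)}$ for runs. The bases now increase strictly, and so do their weights $y_j$.

Let $M$ be the largest number of the remaining sets $S_j$ that contain one integer. For grids and cubes, Corollary III.3 with $g=\nu$ gives $M\le2^{O(\nu\log\nu)}$.

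For runs, write $d_j$ for the difference of the $j$-th witness. Let $\Lambda$ be the set of positive multiples of $1/\rho!$ that are at most $b\mu$. By commensurability,

$$S_j\subseteq y_j+d_j\Lambda,\qquad \log|\Lambda|=O(\nu^{0.5}\log\nu). \tag{3}$$

Fix an integer $z$ that lies in some $S_j$, and let $l$ be the last index with $z\in S_l$. Then $z>y_l$. If $z\in S_j$, write $z=w(I')$ with $I'\supsetneq I_j$ as in Proposition IV.2. Since $w(I')>w(I_l)$, there is $v\in I'\setminus I_l$.

We have $v\in U_{\tau_j}\subseteq U_{\tau_l}$ and $v\notin F_{\tau_l}$, so $v\in B_{\tau_l}$. Also $v\notin I_j$, so $w(v)$ is commensurate with $d_j$. This leaves at most $b\rho\mu$ possible values of $d_j$. By (3), each leaves at most $|\Lambda|$ values of $y_j$, and $y_j$ determines $j$. Hence $M\le2^{O(\nu^{0.5}\log\nu)}$.

In every case $|S_j|\le\nu^9$, so each $S_j$ meets at most $\nu^9M$ of the sets, itself included. A greedy choice of disjoint sets loses at most this factor. The total loss is at most $2^\lambda$. ∎

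## V. THE COMPRESSION LAW

A *shape* is a finite nonempty set of integers, considered up to translation. We encode shapes by binary words that are read from left to right, in such a way that the reader always knows where the current item ends. For fixed parameters the resulting words form a prefix-free set. The reader knows the parameters but not the poset.

### A. The skeleton

Fix integers $\nu\ge2$ and $1\le\gamma\le\nu^2$. Call an element of $P$ *heavy* if its weight exceeds $H=\nu^{20}2^\gamma$, and *light* otherwise.

**Lemma V.1 (Skeleton).** *Let $\tau_1<\dots<\tau_t$ be times of order at most $\nu$, with local ideals $I_1\subset\dots\subset I_t$ of weights $y_1,\dots,y_t$. Suppose $m\le t\,2^\gamma$. Then a word of $(t-1)\gamma+O(t)$ bits encodes $t$, the differences $y_j-y_1$, and the weighted posets $G_j$ formed by the heavy elements of $B_{\tau_j}$. Given this word, for each $j$:*

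*(i) the weight of an element of $B_{\tau_j}$ costs $O(\log\nu)$ further bits if it is heavy, and $\gamma+O(\log\nu)$ if it is light;*

*(ii) for a local ideal $I$ at time $\tau_j$, the number $w(I)-w(F_{\tau_j})$ costs $\nu+\gamma+O(\log\nu)$ further bits.*

*The implied constants are absolute.*

*Proof.* Write $t$ in unary. Divide each gap $y_{j+1}-y_j$ by $2^\gamma$, and write the quotient in unary and the remainder in $\gamma$ bits. The quotients add up to at most $t$, so this costs $(t-1)\gamma+O(t)$ bits.

Put $G_0=\emptyset$. For each $j$, one bit says whether $G_j=G_{j-1}$ as subsets of $P$. If not, $O(\nu^{16})$ bits say which old elements remain, how many are new, and how $G_j$ is ordered. The weight $w$ of each new element follows, in at most $3\log w$ bits (Appendix A).

There are at most $m/H\le t/\nu^{20}$ heavy elements. Each enters the sequence $(G_j)$ at most once and leaves it at most once, so there are at most $2t/\nu^{20}$ changes. Since $(\log w)/w$ decreases for $w\ge H$,

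$$\sum_{v\text{ heavy}}\log w(v)\le\frac mH\log H\le\frac{t\log H}{\nu^{20}}=O(t).$$

So all the posets $G_j$ together cost $O(t)$ bits.

For (i), use one bit to say whether the element is heavy. Then give its position in $G_j$, or its weight in binary.

For (ii), the set $I\cap G_j$ is an ideal of $G_j$. There are at most $2^\nu$ such ideals, because antichains of $G_j$ are antichains of the bag. The light elements of $I\setminus F_{\tau_j}$ have total weight at most $\nu^8H$. Give the ideal and this total. ∎

### B. The law

**Theorem D (Compression law).** *Let $0<\theta<\theta'$. There is $\nu_0$ such that for every $\nu\ge\nu_0$ there is a family $\mathcal S_\nu$ of shapes, each with at least $\nu/2$ elements, that satisfies*

$$\sum_{S\in\mathcal S_\nu}2^{-\theta'|S|}\le1 \tag{4}$$

*and has the following property. If the rank set of a weighted poset of weight $m$ contains no set with shape in $\mathcal S_\nu$, then*

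$$|T_\nu|\le m\,2^{-\theta\nu}. \tag{5}$$

*Proof.* Asymptotic notation refers to $\nu\to\infty$ with $\theta$ fixed, uniformly in the poset. Suppose $P$ violates (5). Take the witnesses of Proposition IV.3 and put $\gamma=\lceil\theta\nu+\lambda\rceil$. Then $m\le t\,2^\gamma$ and $\gamma\le\nu^2$, so Lemma V.1 applies.

We encode the shape of a set $S\subseteq R(P)$ in at most $\theta'|S|$ bits. Two initial bits say which of the four cases below occurs, and so determine $\gamma$. In the first three cases $S=S_1\cup\dots\cup S_t$, and the word continues with the skeleton and then the sets $S_j-y_j$. The skeleton costs at most $\gamma+O(1)$ bits per witness, and $|S|=\sum_j|S_j|$.

*Grids.* Here $\gamma=O(\nu\log^2\nu)$. The sets $A$ and $A'$ are determined by $2\nu^2+1$ applications of Lemma V.1(ii). So each witness costs $O(\nu^3\log^2\nu)=o(|S_j|)$ bits.

*Cubes.* Again $\gamma=O(\nu\log^2\nu)$. Write $|\alpha|\le\nu$, and then the weights of $\alpha$ one at a time. Let $W$ be the set of subset sums of the weights already written, so that $|W|\le2\sigma$. One bit says whether the next weight lies in $W-W$.

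If it does, we name two elements of $W$ in $O(\log\nu)$ bits. If it does not, we use Lemma V.1(i), and $|W|$ doubles. The second case occurs at most $\log(2\sigma)$ times. So each witness costs $O(\nu\log^3\nu)=o(|S_j|)$ bits.

*Runs with every $d_j>H$.* Each $d_j$ costs $O(\log\nu)$ bits. The set $S_j$ splits into maximal progressions of difference $d_j$, each with at least $\mu$ terms. By (3), the first term and the length of one of them cost $O(\nu^{0.5}\log\nu)=o(\mu)$ bits. So $S_j-y_j$ costs $o(|S_j|)$ bits once $d_j$ is known.

Now $\gamma=(\theta+o(1))\nu$ and $|S_j|\ge\nu-\nu^{0.9}$. With its share of the skeleton, each witness therefore costs at most $(\theta+o(1))|S_j|$ bits.

*Runs with some $d_j\le H$.* Take $S=S_j$ for this one index and omit the skeleton. Write $d_j$ in $\gamma+O(\log\nu)$ bits, and then the progressions as before. Again the cost is at most $(\theta+o(1))|S|$.

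For large $\nu$, in every case $|S|\ge\nu/2$ and the word has at most $\theta'|S|$ bits. Let $\mathcal S_\nu$ consist of the shapes obtained in this way from all posets that violate (5). The decoding rule depends only on $\nu$ and $\theta$, and each word determines its shape. Kraft's inequality gives (4). ∎

## VI. THREE COLOURS

### A. Avoiding shapes

Take $r\ge2$ tokens and colour them so that no colour appears on more than $q$ tokens. Put $p=q/r$. A *block colouring* of $\mathbb Z$ places the tokens bijectively on each block of length $r$, and gives each integer the colour of its token.

**Lemma VI.1.** *Let $0<\kappa\le1$ and $x=p\,e^{2\kappa}$. Let $\mathcal S$ be a family of shapes, and put $\Phi=\sum_{S\in\mathcal S}|S|\,x^{|S|}$. Suppose that*

*(i) $\Phi\le\kappa/r^2$, or (ii) $q=1$ and $\Phi\le\kappa/(2r)$.*

*Then some block colouring has no monochromatic set with shape in $\mathcal S$.*

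*Proof.* By compactness it suffices to treat finitely many blocks. Place the tokens on each block uniformly and independently. For a set $S$ in these blocks with shape in $\mathcal S$, and a colour $c$, let $E_{S,c}$ be the event that all of $S$ has colour $c$. Its probability is at most $p^{|S|}$. Discard the impossible events.

We apply the local lemma of Appendix A, giving $E_{S,c}$ the value $x^{|S|}$, which is at most $\frac12$. For a fixed colour, the events whose sets contain a given integer have total value at most $\Phi$.

In case (i), call two events neighbours if their sets meet a common block. An event is independent of all its non-neighbours taken together. The neighbours of $E_{S,c}$ have total value at most $r^2|S|\Phi\le\kappa|S|$.

In case (ii), call $E_{S,c}$ and $E_{S',c'}$ neighbours if $S\cap S'\ne\emptyset$, or if $c=c'$ and the two sets meet a common block. The neighbours of $E_{S,c}$ have total value at most $2r|S|\Phi\le\kappa|S|$.

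To check the conditional probability in case (ii), let $N$ be the event that none of a given collection of non-neighbours of $E_{S,c}$ occurs. The points of $S$ lie in different blocks. Fix a colour $c_z$ for each $z\in S$. Given a colouring in $E_{S,c}\cap N$, exchange the colours $c$ and $c_z$ in the block of $z$, for every $z\in S$.

This map is injective, and its image gives each $z$ the colour $c_z$. A point outside $S$ that changes colour lies in a block meeting $S$ and receives colour $c$. So no non-neighbour is made to occur, and the image lies in $N$. Summing over the $r^{|S|}$ choices of $(c_z)$ gives $\mathbb P(E_{S,c}\cap N)\le r^{-|S|}\,\mathbb P(N)$.

In both cases, then, the conditional probability of $E_{S,c}$ is at most $p^{|S|}$. Since $1-a\ge e^{-2a}$ for $0\le a\le\frac12$,

$$x^{|S|}\prod_{\text{neighbours }E_{S',c'}}\big(1-x^{|S'|}\big)\ \ge\ x^{|S|}e^{-2\kappa|S|}=p^{|S|}.$$

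The local lemma applies. ∎

**Corollary VI.2.** *If $\theta>0$ and $p<2^{-\theta}$, there are a block colouring and an integer $\nu_1$ such that the weighted poset of every monochromatic sublattice satisfies (5) for all $\nu\ge\nu_1$.*

*Proof.* Choose $\theta'>\theta$ and $\kappa,\delta\in(0,1]$ with $x=p\,e^{2\kappa}\le2^{-\theta'-\delta}$. Let $\mathcal S$ be the union of the families $\mathcal S_\nu$ of Theorem D over $\nu\ge\nu_1$, where $\nu_1\ge\nu_0$. By (4),

$$\Phi\le\sum_{\nu\ge\nu_1}\ \max_{s\ge\nu/2}\ s\,2^{-\delta s}.$$

This is the tail of a convergent series, so it is at most $\kappa/r^2$ for large $\nu_1$. Apply Lemma VI.1(i), Lemma III.1 and Theorem D. ∎

### B. The linear bound

*Proof of Theorem A.* Use $q$ red tokens, $q$ blue tokens and one green token. Then $p=q/(2q+1)<\frac12$, so Corollary VI.2 applies with some $\theta>1$. For a monochromatic sublattice $D$ of span $m$, (1) and (5) give

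$$|D|\le 2^{\nu_1}(m+1)+m\sum_{\nu\ge\nu_1}2^{-(\theta-1)\nu}\le C_q\,(m+1).$$

A three-colouring is also an $r$-colouring for every $r\ge3$. So $f_r(n)\le C_1(n+1)$, and the chain bound gives the lower estimate. ∎

## VII. MANY COLOURS

For an exact result we must control every time with nonempty bag, including those of small order. In this section $r$ is large, asymptotic notation refers to $r\to\infty$, and

$$\ell=\lceil\log r\rceil,\qquad b=\ell^8,\qquad \gamma=\lfloor1.3\log r\rfloor .$$

### A. Squares

**Lemma VII.1.** *For large $r$ there is a family $\mathcal Q$ of shapes with the following properties.*

*(i) Every shape in $\mathcal Q$ has at least three elements, and at most $r^{0.98(s-1)}$ of them have $s$ elements.*

*(ii) If $R(P)$ contains no set with shape in $\mathcal Q$, then*

$$\sum_{\nu=2}^{\ell}|T_\nu|\ \le\ 4e^2(2b+1)^5\,2^{-\gamma}\,m\ =\ r^{-1.3+o(1)}\,m. \tag{6}$$

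*Proof.* Suppose $P$ violates (6). Each of the times counted has two incomparable elements in its bag, of weights $a$ and $a'$ say. They give a witness whose set is the *square* $y+\{0,a,a',a+a'\}$. A square has three elements if $a=a'$, and four otherwise. Its four ideals all have two pins.

Pass to a spaced set of times and apply Lemma III.2 to the bases. By Corollary III.3, each remaining square meets at most $4e(2b+1)^2$ of the squares, itself included. A greedy choice gives pairwise disjoint squares $S_1,\dots,S_t$ with increasing bases and $t>2^{-\gamma}m$. Let $S$ be their union and $s=|S|$, so that $3t\le s\le4t$.

Encode $S$ by Lemma V.1, with $\ell$ in place of $\nu$. After the skeleton, give for each square one bit saying whether $a=a'$, followed by its $|S_j|-2$ distinct weights. The word has length at most

$$(t-1)\gamma+(s-2t)\gamma+O(t\log\ell)=(s-t-1)\gamma+O(t\log\ell).$$

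Now $s-t-1\le\frac34(s-1)$ and $t\le s-1$. So the length is at most $(0.975+o(1))(s-1)\log r$, which is at most $0.98(s-1)\log r$ for large $r$.

Let $\mathcal Q$ consist of all shapes obtained in this way. Property (ii) holds by construction, and (i) follows from Kraft's inequality. ∎

### B. The exact value

*Proof of Theorem B.* *The colouring.* Use $r$ tokens of different colours, and take $\kappa=1$, so that $x=e^2/r$. Apply Theorem D with $\theta=10$ and $\theta'=11$. Put $\nu_*=\lfloor(\log r)/8\rfloor$, and take $r$ so large that $\nu_*\ge\max(\nu_0,3)$. Let

$$\mathcal S=\mathcal Q\cup\bigcup_{\nu>\nu_*}\mathcal S_\nu .$$

The family $\mathcal Q$ contributes to $\Phi$ at most

$$\sum_{s\ge3}s\,r^{0.98(s-1)}\Big(\frac{e^2}{r}\Big)^s=\frac1r\sum_{s\ge3}s\,e^{2s}\,r^{-0.02(s-1)}=o(1/r).$$

For $S\in\mathcal S_\nu$ we have $|S|\,x^{|S|}\le(2^{12}x)^{\nu/2}\,2^{-11|S|}$. By (4), the families $\mathcal S_\nu$ contribute at most $\sum_{\nu>\nu_*}(2^{12}x)^{\nu/2}=O(r^{-2})$.

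So $\Phi\le1/(2r)$ for large $r$. Lemma VI.1(ii) gives a colouring that avoids $\mathcal S$ and uses every colour once in each block. By (5) and (6), the weighted poset of every monochromatic sublattice satisfies

$$\sum_{\nu\ge2}2^\nu|T_\nu|\ \le\ r^{1/8}\,r^{-1.3+o(1)}\,m+\sum_{\nu>\nu_*}2^{-9\nu}\,m\ \le\ r^{-1.1}m \tag{7}$$

for large $r$, because $\sum_{\nu>\nu_*}2^{-9\nu}\le2r^{-9/8}$.

*The count.* Let $D$ be a monochromatic sublattice of $2^{[n]}$, of colour $c$. Call a member of $D$ a *cut* if it is comparable with every member. The cuts form a chain that contains $\min D$ and $\max D$. Every other member lies strictly between two consecutive cuts.

Let $Y\subset Y'$ be consecutive cuts with $k\ge1$ members strictly between them. The interval $D'=\{Z\in D:Y\subseteq Z\subseteq Y'\}$ is a monochromatic sublattice of span $m'=|Y'|-|Y|$. Its only cuts are $Y$ and $Y'$, since a cut of $D'$ is a cut of $D$.

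In the weighted poset of $D'$, a time $\tau$ with empty bag has a unique ideal of size $\tau$, and that ideal is comparable with all others. So each of the $k$ inner members corresponds to an ideal whose size is a time of order at least 2. Applying (7) to $D'$ gives $k\le r^{-1.1}m'$.

The integers strictly between $|Y|$ and $|Y'|$ contain at least

$$\frac{m'}{r}-3\ \ge\ k\,r^{0.1}-3\ >\ k$$

complete blocks, and hence more than $k$ integers of colour $c$.

Assign to each cut its own size, and assign to the inner members of each such interval distinct integers of colour $c$ strictly inside it. This maps $D$ injectively into the integers of colour $c$ in $\{0,\dots,n\}$. That set meets $\lceil(n+1)/r\rceil$ blocks, so $|D|\le\lceil(n+1)/r\rceil$. The chain bound gives equality in the theorem. ∎

## VIII. TWO COLOURS

*Proof of Theorem C.* (i) Fix $n$, and apply Ramsey's theorem successively to subsets of sizes $1,\dots,n$. This gives a number $L\ge n+1$ with the following property. For any two-colouring of $2^{[N]}$ and any $X\subseteq[N]$ with $N-|X|\ge L$, there is an $n$-set $Y$ disjoint from $X$ such that the colour of $X\cup Y'$, for $Y'\subseteq Y$, depends only on $|Y'|$. The interval from $X$ to $X\cup Y$ then contains a monochromatic sublattice with at least $f^{\rm lev}(n)$ members.

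Start from $X=\emptyset$. After each step, replace $X$ by $X\cup Y$ together with one new point. We obtain at least $(N-L)/(n+1)$ monochromatic sublattices, each lying strictly above the previous one. At least half of them have the same colour, and their union is a sublattice. Letting $N\to\infty$,

$$\frac{f^{\rm lev}(n)}{n+1}\le2\liminf_{N\to\infty}\frac{f_2(N)}{N}\qquad\text{for every }n.$$

If the right side is finite, then $f^{\rm lev}(n)=O(n)$. The equivalence follows because $f_2\le f^{\rm lev}$.

(ii) Use one red and one blue token, and apply Corollary VI.2 with any $\theta\in(0,1)$. By (5), for $\nu\ge\nu_1$ the set $T_\nu$ is empty unless $2^{\theta\nu}\le m$. So (1) gives

$$|D|\le2^{\nu_1}(m+1)+m\sum_{\nu\ge1:\ 2^{\theta\nu}\le m}2^{(1-\theta)\nu}=O_\theta\big((m+1)^{1/\theta}\big).$$

Hence $f^{\rm lev}(n)=O_\theta(n^{1/\theta})$ for every $\theta<1$. ∎

**Remark VIII.1 (Why the method stops at two colours).** A progression with $k+1$ terms and difference $d$ is the rank set of an antichain with $2^k$ ideals and weight $kd$. A bound $|D|\le C(m(D)+1)$ must therefore exclude about $2^k/(Ck)$ shapes of size $k+1$, for every large $k$. For these shapes alone, the sum $\Phi$ of Lemma VI.1 diverges when $x\ge\frac12$. No better code can therefore make that lemma give the conclusion of Theorem A(ii) with two colours.

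## IX. WHAT IS PROVED AND WHAT IS OPEN

### A. Proved

For every $r\ge3$ the function $f_r(n)$ is within an absolute constant factor of the chain bound, and for $r\ge r_0$ it equals the chain bound for all $n$. For each $r$, a single colouring of the integers gives the upper bound for every $n$. For two colours, the question of linearity is equivalent to the same question for level colourings, and these achieve $n^{1+o(1)}$.

### B. Open

*Two colours.* Is $f_2(n)=O(n)$? By Theorem A, this is the only number of colours $r\ge2$ for which the order of $f_r(n)$ is undetermined.

*The threshold for exactness.* The chain bound fails to be exact for $r=2$ and is exact for large $r$. What is the least admissible $r_0$? In particular, is $f_3(n)=(1+o(1))\,n/3$?

### C. What is not claimed

We do not settle the original two-colour question, and Theorem C(ii) does not improve the bound of [7] for arbitrary two-colourings. The constants $C_q$ and $r_0$ are effective but very large, and we have not computed them. The colourings come from the local lemma and are not given by a formula.

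## Appendix A: Classical facts used in the proofs

**1. Codes.** If no word of a set of binary words is a prefix of another, their lengths $l_i$ satisfy Kraft's inequality $\sum_i2^{-l_i}\le1$ [9]. The positive integers have a prefix-free code in which $w$ takes $2\lfloor\log w\rfloor+1$ bits [10].

**2. The lopsided local lemma** ([11, 12]; see [1, Section 5.1]). Let $E_1,\dots,E_k$ be events, with a symmetric neighbour relation $\sim$ and values $x_i\in[0,1)$. Suppose that

$$\mathbb P\Big(E_i\ \Big|\ \bigcap_{j\in\mathcal J}\overline{E_j}\Big)\le x_i\prod_{j\sim i}(1-x_j)$$

for every $i$ and every set $\mathcal J$ of non-neighbours of $i$, other than $i$ itself, for which the conditioning event has positive probability. Then with positive probability none of the events occurs.

**3. Ramsey's theorem.** For all $k$ and $n$ there is $L$ such that every two-colouring of the $k$-subsets of an $L$-set is constant on the $k$-subsets of some $n$-set.

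## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[2] M. Axenovich and S. Walzer, *Boolean lattices: Ramsey properties and embeddings*, Order **34** (2017). arXiv:1512.05565.

[3] J. Beck, *A remark concerning arithmetic progressions*, J. Combin. Theory Ser. A **29** (1980), 376–379.

[4] D. Bhattacharjee and U. Bhattacharya, *BLLM: Beyond the LLM with Deep Human-Mind-AI*, preprint (19 October 2026).

[5] D. Bhattacharjee, P. Mandal and U. Bhattacharya, *Resolving Erdős–Ulam monochromatic union-closed family conjectures*, preprint (2026), arXiv:2610.02833; version 5, doi:10.5281/zenodo.23374973.

[6] T. F. Bloom, *Erdős problem #1183*, erdosproblems.com/1183.

[7] P. Chojecki, *Monochromatic union-closed and lattice subfamilies of the Boolean lattice*, preprint (18 March 2026).

[8] D. Conlon, J. Fox and B. Sudakov, *Short proofs of some extremal results*, Combin. Probab. Comput. **23** (2014), 8–28.

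[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[10] P. Elias, *Universal codeword sets and representations of the integers*, IEEE Trans. Inform. Theory **21** (1975), 194–203.

[11] P. Erdős and L. Lovász, *Problems and results on 3-chromatic hypergraphs and some related questions*, in Infinite and Finite Sets, North-Holland, 1975, 609–627.

[12] P. Erdős and J. Spencer, *Lopsided Lovász local lemma and Latin transversals*, Discrete Appl. Math. **30** (1991), 151–154.

[13] J. Fox and Z. Hunter, *Three-color van der Waerden numbers grow super-exponentially*, preprint (2026). arXiv:2606.02541.

[14] J. Goldwasser and J. Talbot, *Vertex Ramsey problems in the hypercube* (2012). arXiv:1211.0168.

[15] D. S. Gunderson, V. Rödl and A. Sidorenko, *Extremal problems for sets forming Boolean algebras and complete partite hypergraphs*, J. Combin. Theory Ser. A **88** (1999), 342–367.

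[16] M. Habib and R. H. Möhring, *Treewidth of cocomparability graphs and a new order-theoretic parameter*, Order **11** (1994), 47–60.

[17] D. Lubell, *A short proof of Sperner's lemma*, J. Combin. Theory **1** (1966), 299.

[18] A. Rumyantsev, *Kolmogorov complexity, Lovász local lemma and critical exponents*. arXiv:1009.4995.
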